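# Clusterwise False Discovery Rate Control with Learned Thinning under Arbitrary Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial studies often report the connected regions on which a noisy map is high, after discarding regions that look too small or too weak. Chouldechova [5] showed that such *thinning* is compatible with control of the clusterwise false discovery rate (FDR). Her theorem requires a thinning rule fixed in advance, Poisson false clusters, and independence between true and false clusters.

We remove all three requirements for a nonnegative signal observed in Gaussian noise on a finite graph with $T$ sites. Our procedure learns the threshold and the thinning rule from the map being analyzed. It controls the clusterwise FDR in finite samples for every covariance that is nonsingular on the local windows it uses. The covariance may be unknown, given independent noise replicates numbering on the order of the window size plus $\log T$.

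We prove two power results for stationary noise on a discrete torus and signals of height $O(\sqrt{\log T})$. When correlations decay polynomially and the signal is sparse, one version of the procedure competes with every monotone, translation invariant thinning rule of bounded diameter. With high probability it finds a fraction $1-o(1)$ as many true clusters as the best such rule, chosen in hindsight at a slightly smaller nominal level, less a polylogarithmic term. When the covariance is known, correlations decay suitably, and the signal has a few small, well separated components, another version reproduces the size-thinned procedure of [5], with a cap on cluster diameter, with probability tending to one.

# Chapter 1. Introduction

A brain image, a genome scan or a disease map is usually summarized by a short list of regions. To produce the list, the analyst thresholds the map and decides which of the resulting clusters deserve attention. Height, extent, mass and shape can all be informative, and their best combination depends on a signal that is not known beforehand. One would like to learn this combination from the map and still bound the expected fraction of reported regions that contain no signal.

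Dependence is a second obstacle. The usual analysis treats false clusters as the points of a Poisson process [1, 22]. For a smoothed field this is at best an approximation, and misspecified spatial correlation is a known cause of failure in cluster inference [7]. We address both obstacles with one construction. Before a cluster is judged, we remove its influence from the entire map. What remains is used to choose the standard by which that cluster is judged.

### Chapter outline

Section 1.1 fixes the model. Section 1.2 recalls the theorem that we improve and describes our results. Section 1.3 reviews related work.

## 1.1 Statement of the problem

Let $D$ be the vertex set of a finite graph, with $|D|=T\ge3$. We observe
$$y=\mu+\epsilon,\qquad \mu\ge0,\qquad \epsilon\sim N(0,\Sigma).$$
Here $y$ is the map after any smoothing, $\mu$ is its deterministic mean, and $D_1=\{t:\mu(t)>0\}$. We write $x_B$ for the restriction of $x\in\mathbb R^D$ to $B$, and $\Sigma_B$ for the covariance of $\epsilon_B$.

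A *cluster* of $x$ at level $z$ is a connected component of $\{t:x(t)>z\}$. Nearby excursions can be merged by adding edges to the graph. The *leader* of a cluster is its highest site, with ties broken by a fixed ordering of $D$. A *thinning rule* is a function $\delta(C,x_C)\in\{0,1\}$, and a cluster is *retained* when its value is one.

As in [5], a cluster is true if it meets $D_1$ and false otherwise. A procedure reports $R$ disjoint clusters, of which $S$ are true and $V$ are false. Given $\alpha\in(0,1)$, the goal is
$$\mathrm{FDR}=\mathbb E\,\frac{V}{R\vee1}\le\alpha .$$
All rules and selections are assumed jointly Borel measurable.

## 1.2 Standard approach: Thinning with a fixed rule

Let $R(\delta,z)$ and $S(\delta,z)$ count the retained clusters and the true retained clusters of $y$ at level $z$. Let $\lambda_\delta(z)$ be the expected number of retained clusters of $\epsilon$, and let $z(\lambda)$ be the largest solution of $\lambda_\delta(z)=\lambda$. The thinned procedure reports the retained clusters at level $z(\Lambda)$, where
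$$\Lambda=\max\{\lambda\le\bar\lambda:\ \lambda\le\alpha R(\delta,z(\lambda))\}. \tag{1.1}$$
It reports nothing if no positive $\lambda$ qualifies. Extending Siegmund, Zhang and Yakir [22], Chouldechova [5, Theorems 3.4 and 3.5] gives FDR control for (1.1) with a fixed $\delta$. The noise must be stationary and ergodic, its clusters must follow a Poisson mosaic model, and the true and false discovery processes must be independent.

The dependence assumptions cannot simply be deleted. With no edges, no thinning and unit variances, (1.1) is the one-sided Benjamini–Hochberg procedure. Its worst-case FDR over Gaussian correlation matrices is not bounded by any constant multiple of $\alpha$ [16].

We therefore modify the procedure. Theorem 2.1 gives finite-sample control in the Gaussian model, with a learned rule and with no Poisson, independence, stationarity or decay assumption. Chapter 3 studies power under stationarity, correlation decay and a bound on signal height. Theorem 3.1 shows that learning competes with all monotone, translation invariant rules of bounded diameter at once. For that class, it gives a first-order answer to the question of how to thin, raised in [5, §4.2.1], with power measured by the number of true clusters. Theorem 3.2 shows that the modification is asymptotically free when the covariance is known and the signals are few, small and separated.

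## 1.3 Literature review

**Data-driven regions.** Peak testing [21, 4] has asymptotic FDR guarantees. Finite-sample statements about clusters can be derived from simultaneous confidence bounds [20, 10], which rest on familywise error calculations. The closest finite-sample result that we know is due to Khazem [14]. It controls a region-level FDR under arbitrary spatial dependence, using exchangeable null images and a dominance condition. It does not need Gaussianity, but it uses a threshold, or a mixture of thresholds, fixed before the test image is seen. Our threshold and thinning rule both adapt to the image.

**Dependence.** For a fixed list of hypotheses, Fithian and Lei [8] and Lee and Ren [15] calibrate each test conditionally on Gaussian regression residuals, with the covariance known up to scale. Ghosh and Sarkar [9] treat an unknown covariance through an invertible Wishart estimate. Nguyen and Fithian [19] assume a dependency graph.

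We borrow the use of regression residuals from [8]. The device of assigning an anticipated discovery count to each test and then pruning comes from [8] and Jin and Candès [13]; see also [3, 24]. Our choice of linear weights with a prescribed sum of squares is in the spirit of Stein [23].

**Learning from the tested data.** Masking [17], cross-weighting [11] and learned conformal scores [18] permit adaptive choices for fixed hypotheses, under independence or exchangeability assumptions. To make our many local learners agree with one another, we use randomized rounding as in the work on replicable learning by Impagliazzo et al. [12].

# Chapter 2. Control with a Learned Thinning Rule

### Chapter outline

Section 2.1 relates a false cluster to a local event in the noise. Section 2.2 constructs a version of the map that is independent of that event, and Section 2.3 bounds the probability of the event. Section 2.4 states the procedure and the main theorem.

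## 2.1 Windows and false clusters

For each site $t$, fix a *window* $B_t\ni t$ of at most $b$ sites, and assume that $\Sigma_{B_t}$ is nonsingular. The full matrix $\Sigma$ may be singular.

For a rule $\delta$ and a level $z$, choose a Borel set $E_t(\delta,z)\subset\mathbb R^{B_t}$ that contains $x_{B_t}$ whenever $t$ leads a retained cluster of $x$ at level $z$. We call this set a *cover*, and write
$$p_t(\delta,z)=\mathbb P\{\epsilon_{B_t}\in E_t(\delta,z)\}.$$
If the window determines whether $t$ leads a retained cluster, we use that event itself as the cover. In this case $\sum_tp_t(\delta,z)=\lambda_\delta(z)$.

Covers also accommodate large clusters. For the rule $|C|\ge\ell$, let $B_t$ contain all sites within $\ell-1$ steps of $t$. One can then use the event that $t$ leads a cluster of at least $\ell$ sites in the map restricted to $B_t$.

**Lemma 2.1.** *A false cluster of $y$ at level $z$ is a cluster of $\epsilon$ at level $z$, with the same values. In particular, if $t$ leads a false cluster retained by $\delta$, then $\epsilon_{B_t}\in E_t(\delta,z)$.*

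*Proof.* On the cluster, $\epsilon=y>z$. At each neighbouring site outside it, $\epsilon\le y\le z$. □

The lemma allows signal elsewhere in the window.

## 2.2 Removing a window from the map

We consider two settings.

**Case K.** The covariance $\Sigma$ is known.

**Case U.** The covariance is unknown. We also observe independent copies $\epsilon_1,\dots,\epsilon_{2m}$ of $\epsilon$, independent of $y$, where
$$\eta=\frac{\sqrt b+\sqrt{2\log(2T^2/\alpha)}}{\sqrt m}<1 .$$

Case U includes the comparison of two groups of independent Gaussian subjects with a common spatial covariance. The normalized difference of group means is $y$, and orthonormal residual contrasts supply the replicates.

Fix $t$, write $B=B_t$, and put $\Gamma=\operatorname{Cov}(\epsilon,\epsilon_B)\Sigma_B^{-1}$. In Case K, define the *residual map*
$$W_t=y-\Gamma y_B .$$

In Case U, substituting an estimate of $\Gamma$ would leave an error whose variance depends on $y_B$. We remove this dependence by raising the variance to a fixed value. Choose a constant $h>0$. Let $X$ be the $m\times|B|$ matrix with rows $\epsilon_{1,B},\dots,\epsilon_{m,B}$, and let $v=v(X)$ be a unit vector orthogonal to its columns. Such a vector exists because $m>b$. Set $h_t=y_B^\top(X^\top X)^{-1}y_B$. When $h_t\le h$, define
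$$a=X(X^\top X)^{-1}y_B+\sqrt{h-h_t}\;v,\qquad W_t=y-\sum_{i=1}^m a_i\epsilon_i .$$
Thus $X^\top a=y_B$ and $\|a\|^2=h$.

**Lemma 2.2.** *In Case K, $W_t$ is independent of $\epsilon_{B_t}$. In Case U, there is a map $W_t^*$, determined by $\epsilon,\epsilon_1,\dots,\epsilon_m$ and independent of $\epsilon_{B_t}$, that equals $W_t$ whenever $h_t\le h$. Both statements hold for every $\mu$.*

*Proof.* Write $\epsilon_0=\epsilon$ and $e_i=\epsilon_i-\Gamma\epsilon_{i,B}$. The $e_i$ are independent centred Gaussian vectors with a common covariance $\Sigma'$. They are jointly independent of all the $\epsilon_{i,B}$. In Case K, $W_t=\mu-\Gamma\mu_B+e_0$, which proves the claim.

In Case U, extend the definition of $a$ by setting $a=(\sqrt h,0,\dots,0)$ when $h_t>h$. Let
$$W_t^*=\mu-\Gamma\mu_B+e_0-\sum_{i=1}^m a_ie_i. \tag{2.1}$$
When $h_t\le h$, the identity $X^\top a=y_B$ gives $W_t^*=W_t$. Conditionally on $\epsilon_{0,B},\dots,\epsilon_{m,B}$, the vector $a$ is fixed and has squared length $h$. The conditional law of $W_t^*$ is therefore $N(\mu-\Gamma\mu_B,(1+h)\Sigma')$, whatever the conditioning values. □

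## 2.3 Obtaining the null probabilities

In Case K, set $\hat p_t=p_t$ and $\alpha_0=\alpha$.

In Case U, set $\alpha_0=\alpha(1-2/T)$ and $\sigma=(1+\eta)/(1-\eta)$. We call the remaining replicates the *calibration sample*, and use them to define
$$\hat\Sigma_t=\frac1{m(1-\eta)^2}\sum_{i=m+1}^{2m}\epsilon_{i,B_t}\epsilon_{i,B_t}^\top,\qquad
\hat p_t(\delta,z)=\sigma^b\,N(0,\hat\Sigma_t)\big(E_t(\delta,z)\big).$$

**Lemma 2.3.** *In Case U, with probability at least $1-\alpha/T$,*
$$\Sigma_{B_t}\preceq\hat\Sigma_t\preceq\sigma^2\Sigma_{B_t}\quad\text{for all }t. \tag{2.2}$$
*On this event, $p_t(\delta,z)\le\hat p_t(\delta,z)$ for all $t,\delta,z$.*

*Proof.* The singular values of an $m\times b'$ standard Gaussian matrix, with $b'\le m$, all lie within $\sqrt{b'}+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [6, Theorem II.13]. Apply this to each whitened window, with $u^2=2\log(2T^2/\alpha)$. A union bound gives (2.2).

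Under (2.2), we have $\Sigma_{B_t}^{-1}\succeq\hat\Sigma_t^{-1}$ and $\det\hat\Sigma_t\le\sigma^{2b}\det\Sigma_{B_t}$. The $N(0,\Sigma_{B_t})$ density is therefore everywhere at most $\sigma^b$ times the $N(0,\hat\Sigma_t)$ density. □

## 2.4 FDR control

A *plan* assigns to each site $t$ a rule $\delta_t$, a level $z_t$ and a real number $k_t\ge1$, subject to
$$\hat p_t(\delta_t,z_t)\le\alpha_0k_t/T. \tag{2.3}$$
The choice at $t$ may depend in any way on $W_t$, on the calibration sample, and on a random variable $U$ independent of the data. The number $k_t$ is the count of discoveries that site $t$ anticipates.

In Case U, a site with $h_t>h$ has no residual map. It uses $k_t=1$, together with a rule and level chosen from the calibration sample alone so that $\hat p_t(\delta_t,z_t)\le\alpha/T^2$. This fallback allows an exceptionally high cluster to be reported.

> **Residual procedure.**
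>
> 1. Compute the residual maps and apply the plan.
> 2. Call $t$ a *candidate* if it leads a cluster of $y$ at level $z_t$ that is retained by $\delta_t$.
> 3. Remove each candidate whose cluster is strictly contained in that of another candidate.
> 4. Let $R$ be the largest integer $j\ge0$ such that at least $j$ remaining candidates have $k_t\le j$. Report the clusters of the remaining candidates with $k_t\le R$.

Any two clusters of $y$ are nested or disjoint, so the reported clusters are disjoint. There are exactly $R$ of them, since otherwise $R+1$ would qualify in Step 4.

**Theorem 2.1 (Control with learned thinning).** *Let $\mu\ge0$, and let $\epsilon\sim N(0,\Sigma)$ with every $\Sigma_{B_t}$ nonsingular. In either Case K or Case U, and for every plan, the residual procedure has clusterwise FDR at most $\alpha$.*

*Proof.* Each reported leader satisfies $k_t\le R$. By Lemma 2.1,
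$$\frac{V}{R\vee1}\le\sum_{t\in D}\frac{\mathbb 1\{\epsilon_{B_t}\in E_t(\delta_t,z_t)\}}{k_t}. \tag{2.4}$$
In Case K, condition the $t$-th term on $(W_t,U)$. By Lemma 2.2, its conditional mean is $p_t(\delta_t,z_t)/k_t\le\alpha/T$. Summing over $t$ proves the result.

In Case U, condition on $U$ and on a calibration sample satisfying (2.2). The $t$-th term is at most the sum of two quantities: the term obtained by applying the plan to $W_t^*$, and the term obtained from the fallback. By Lemmas 2.2 and 2.3, their means are at most $\alpha_0/T$ and $\alpha/T^2$. The conditional FDR is thus at most $\alpha_0+\alpha/T$. Failure of (2.2) contributes at most $\alpha/T$, because $V/(R\vee1)\le1$. The total is $\alpha$. □

# Chapter 3. Comparisons with Fixed Thinning Rules

### Chapter outline

Theorem 2.1 leaves the choice of plan open. Section 3.1 introduces the setting in which we study power. Section 3.2 gives a plan that learns how to thin, and Section 3.3 gives a plan that recovers (1.1). The two theorems are proved in Appendix A.

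## 3.1 A stationary setting

Let $D=(\mathbb Z/N\mathbb Z)^d$ with the sup-norm distance, and join distinct sites at distance at most an integer $\tau\ge1$. Fix an integer $r\ge1$. The window $B_t$ is the ball of radius $w=r+\tau$ about $t$. We take $N>4w$, so that $b=(2w+1)^d$. Write
$$L=\lceil\log T\rceil,\qquad \theta(u)=\max\{|\Sigma_{st}|:\operatorname{dist}(s,t)>u\},$$
where an empty maximum is zero. Both plans use a radius $\rho\ge2w$, which may grow with $T$.

**Assumption A.** The noise is stationary with unit variance, $\Sigma_{B_t}\succeq\kappa I$ for some $\kappa>0$, and $0\le\mu\le M\sqrt L$.

Constants in $O(\cdot)$ depend only on $\alpha,d,\tau,r,\kappa,M$, and in Section 3.3 also on $\ell$ and $\kappa_0$.

The rules in this chapter retain only clusters of diameter at most $r$. Such a cluster and its neighbours lie in the window of its leader, so we use exact covers. Ties within a window have probability zero. Hence $p_t(\delta,z)=\lambda_\delta(z)/T$ for translation invariant rules.

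## 3.2 Comparison to the best monotone rule

Let $\mathcal M$ be the class of translation invariant rules that retain only clusters of diameter at most $r$ and are nondecreasing in $x_C$ for each fixed $C$. Their dependence on the shape of $C$ is unrestricted. Within the diameter bound, this class contains cutoffs on size, height and mass, together with their unions and intersections. Our benchmark is
$$S^*=\max\big\{S(\delta,z):\ \delta\in\mathcal M,\ z\ge0,\ \lambda_\delta(z)\le\alpha(1-1/L)\,R(\delta,z)\big\}.$$
The maximizing rule and level may depend on the data and on the true support. In particular, $S^*$ bounds the number of true discoveries that (1.1) makes at nominal level $\alpha(1-1/L)$, with any rule in $\mathcal M$ and a nonnegative threshold.

The plan sorts clusters into finitely many types. Put
$$g=L^{-3},\qquad \beta=12b+10,\qquad n_0=\rho^dL^\beta .$$
Choose one representative, containing the origin, from each translation class of connected sets of diameter at most $r$. A *cell* is a triple $q=(z,C,Q)$. Here $z\in g\mathbb Z\cap[0,L]$, the set $C$ is a representative, and $Q\subset(z,L]^C$ is a product of intervals of the form $(jg,(j+1)g]$.

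Let $N_q(x)$ count the translates of $C$ that are clusters of $x$ at level $z$ and whose values lie in $Q$. Let $\hat p_t(q)$ be the value of $\hat p_t$ for the rule that retains exactly these clusters, and put $\hat\lambda_q=T\max_t\hat p_t(q)$.

Draw a single $U\sim\mathrm{Unif}(0,1)$. For $n\ge0$, let $\langle n\rangle$ be the largest number of the form $e^{g(j+U)}$, $j\in\mathbb Z$, that does not exceed $n+n_0$.

> **Learning plan at site $t$.**
>
> 1. For every cell, compute $\nu_q=\big(e^{-g}\langle N_q(W_t)\rangle-n_0\big)_+$.
> 2. Among sets $\mathcal Q$ of cells with a common level, maximize
> $$\sum_{q\in\mathcal Q}\big(\nu_q-(1+g)\hat\lambda_q\big)\quad\text{subject to}\quad\sum_{q\in\mathcal Q}\hat\lambda_q\le\alpha_0\sum_{q\in\mathcal Q}\nu_q. \tag{3.1}$$
> The empty set is allowed. Ties are broken in a fixed order.
> 3. Use that level, retain the clusters belonging to cells in $\mathcal Q$, and set $k_t=1\vee\sum_{q\in\mathcal Q}\nu_q$.

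The constraint in (3.1) implies (2.3). This plan therefore controls the FDR even when Assumption A fails.

**Theorem 3.1 (Learning how to thin).** *Suppose that Assumption A holds and that $\theta(\rho)\le L^{-\beta}$. In Case U, take $h=L^{-2\beta}$ and suppose that $m\ge L^{2\beta+2}$. Outside an event of probability $O(1/L)$, the learning plan selects the same rule and level at every site, and the residual procedure satisfies*
$$S\ \ge\ \Big(1-O\big(L^{-2}+|D_1|/T\big)\Big)S^*-O\big(\rho^dL^{16b+12}\big).$$

**Discussion.** Suppose that $\theta(u)$ is bounded by a constant times any negative power of $u$. This includes long-memory noise. Then $\rho$ can be taken polylogarithmic in $T$, and the additive loss is polylogarithmic too. No assumption is made on the shapes or the spacing of the signal components. The exponents are large, and we have not tried to optimize them.

## 3.3 Comparison to the original procedure

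Theorem 3.1 is uninformative when only a few discoveries are possible. For that regime we compare directly with (1.1), taking the covariance to be known. Fix $\ell$ with $(\ell+1)\tau\le r$, and use the size rule
$$\delta(C)=\mathbb 1\{|C|\ge\ell,\ \operatorname{diam}C\le r\}.$$
Let $1\le\bar k\le\sqrt T$ be an integer. Put $\bar\lambda=\alpha\bar k$ and $z_k=z(\alpha k)$. The proof below shows that these levels exist for large $T$.

> **Counting plan at site $t$.**
>
> 1. Delete the sites within distance $2\rho$ of $t$. Let $N_t(k)$ count the retained clusters of the remainder of $W_t$ at level $z_k$.
> 2. Set $k_t=\max\{k\le\bar k:N_t(k)+1\ge k\}$, and use the rule $\delta$ at level $z_{k_t}$.

Here (2.3) holds with equality.

**Theorem 3.2 (Agreement with fixed thinning).** *Consider Case K under Assumption A. Suppose that the covariance of any $\ell$ distinct sites is at least $\kappa_0I$, where $\kappa_0>0$, and that $\theta(\tau)\le(\kappa_0/\ell)^{3/2}/5$. Suppose also that any two sites of $D_1$ are either within distance $\tau$ or more than $4\rho$ apart. There is a constant $\gamma>0$ such that, for large $T$, the residual procedure with the counting plan reports exactly the same clusters as (1.1), except with probability*
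$$O\Big((\bar k+|D_1|)\big\{\bar k\,\theta(\rho)L+\rho^dT^{-\gamma}\big\}\Big). \tag{3.2}$$

**Discussion.** Let $\bar k$ and $|D_1|$ be bounded, and take $\rho=T^{\gamma/(2d)}$. Then (3.2) tends to zero if $\theta(u)\log u\to0$ uniformly in $T$, which is the familiar condition of Berman [2]. By Theorem 2.1, the FDR of (1.1) itself exceeds $\alpha$ by at most (3.2). Under the stated assumptions, this justifies the original procedure for the actual Gaussian field.

# Chapter 4. Conclusion

## 4.1 Summary

For nonnegative signals in Gaussian noise with nonsingular window covariances, finite-sample clusterwise FDR control needs neither a Poisson model nor independence of true and false clusters. The threshold and thinning rule can be learned, and replicates can take the place of a known covariance. Under the additional assumptions of Chapter 3, the learning plan nearly matches the best bounded monotone rule when discoveries are numerous. The counting plan recovers fixed size thinning when they are few.

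## 4.2 Future directions

**Other noise distributions.** Lemma 2.2 uses Gaussianity. The mosaic model of [5] is not restricted to Gaussian noise, so our theorem does not contain hers as a special case. We also restrict a rule to reading the values on the cluster itself.

**Smoothing.** Truth is defined by the support of the smoothed signal. With a compactly supported kernel, a true cluster is only guaranteed to come within one kernel radius of the original support. We have not studied how to learn the smoother.

**Practical learners.** Our two power results use different plans, and the learning plan is designed for analysis rather than computation. Since Theorem 2.1 accepts any learner, more economical ones can be tried without a new proof of validity.

# Appendix A. Proofs

Throughout, Assumption A holds and $T$ exceeds a sufficiently large constant. For smaller $T$, Theorem 3.1 holds after enlarging the constant in its probability bound.

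**Lemma A.1 (Gaussian comparison).** *Let $\Sigma_0\succeq\kappa I$ have unit diagonal and dimension at most $2b$. Suppose that*
$$u=\sqrt L\,\|v\|_\infty+L\max_{i,j}|(\Sigma_1-\Sigma_0)_{ij}|\le1 .$$
*Then, for every Borel set $F$,*
$$N(v,\Sigma_1)(F)\le(1+O(u))\,N(0,\Sigma_0)(F)+O(T^{-4}).$$

*Proof.* For large $T$, we have $\Sigma_1\succeq\kappa I/2$. The two inverse covariances, and the two log determinants, therefore differ by $O(u/L)$. On the cube $\|x\|_\infty\le4\sqrt L$, the log densities differ by $O(u)$. Under $N(v,\Sigma_1)$, each coordinate has mean at most one in absolute value and variance at most $1+1/L$. The complement of the cube thus has probability $O(T^{-4})$. □

**Lemma A.2 (Residual maps are close to the data).** *Put $h=0$ in Case K. In Case U, suppose that $h\le1$ and $mh\ge L^2$. There is a deterministic $\Delta=O\big(\sqrt L(\theta(\rho)+\sqrt h)\big)$ such that the following hold with probability $1-O(1/T)$: $\|y\|_\infty=O(\sqrt L)$, every residual map is defined, and*
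$$|W_t(s)-y(s)|\le\Delta\quad\text{whenever }\operatorname{dist}(s,t)>2\rho .$$

*Proof.* A union bound gives $\|y\|_\infty\le(M+2)\sqrt L$ with the required probability. If $\operatorname{dist}(s,t)>2\rho$, then $s$ is more than $\rho$ from $B_t$. Hence
$$|(\Gamma y_{B_t})(s)|\le b\,\theta(\rho)\|y\|_\infty/\kappa .$$
This settles Case K.

In Case U, $m\ge L^2$ implies $\eta\le1/2$. The singular value bound used in Lemma 2.3 gives $X^\top X\succeq m\kappa I/4$ for all windows, with probability $1-O(1/T)$. Then $h_t=O(L/m)\le h$. By (2.1),
$$W_t-y=-\Gamma y_{B_t}-\sum_i a_ie_i .$$
Each coordinate of the last sum is centred Gaussian with variance at most $h$. A union bound over the $T^2$ pairs $(s,t)$ bounds all these coordinates by $3\sqrt{hL}$, with probability $1-O(1/T)$. □

**Lemma A.3 (Local counts).** *Suppose that $\theta(\rho)L\le1$. Let $Z=\sum_{u\in D}I_u$, where $I_u$ is an indicator determined by $\epsilon_{B_u}$, and let $n=\mathbb EZ$. Then*
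$$\operatorname{Var}Z=O\big(\rho^dn+\theta(\rho)Ln^2+T^{-2}\big).$$

*Proof.* Pairs of sites within distance $2\rho$ contribute $O(\rho^dn)$. For any other pair $u,u'$, the windows are more than $\rho$ apart. Apply Lemma A.1 to their joint covariance, taking $\Sigma_0$ to be its block diagonal part. This gives
$$\mathbb E I_uI_{u'}\le\big(1+O(\theta(\rho)L)\big)\,\mathbb EI_u\,\mathbb EI_{u'}+O(T^{-4}).$$
Summing over pairs proves the bound. □

### Proof of Theorem 3.1

There are $O(L^4)$ levels, $O(1)$ representatives, and at most $L^{4(b-1)}$ cubes for each representative. The number of cells is therefore $J=O(L^{4b})$. Put $\xi=L^{-4b-4}$ and $H=Jn_0$.

For a cell $q=(z,C,Q)$, let $\partial C$ be the set of neighbours of $C$ outside $C$, and define the box
$$F_q=\{x:\ x_C\in Q,\ x(s)\le z\text{ for all }s\in\partial C\}.$$
Then $N_q(x)$ counts the sites $u$ for which the translated map $x(\cdot+u)$ lies in $F_q$. This condition involves only $x_{B_u}$.

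Write $n_q=\mathbb EN_q(y)$ and $\lambda_q=\mathbb EN_q(\epsilon)$. Let $n_q^1$ be the contribution to $n_q$ from translates $C+u$ that meet $D_1$.

**Step 1: The counts concentrate.** Let $N_q^+$ be the count $N_q(y)$ with its boundary condition relaxed from $z$ to $z+g$. Let $N_q^{1,+}$ be the part of $N_q^+$ coming from translates that meet $D_1$. The relaxed box is a translate of $F_q$ by a vector of sup-norm $g$. By Lemma A.1,
$$\mathbb EN_q^+\le(1+O(L^{-2}))n_q+O(T^{-3}),\qquad
\mathbb EN_q^{1,+}\le(1+O(L^{-2}))n_q^1+O(T^{-3}). \tag{A.1}$$

Let $Z$ be any of $N_q(y)$, $N_q(\epsilon)$, $N_q^+$ and $N_q^{1,+}$. By Lemma A.3 and Chebyshev's inequality,
$$|Z-\mathbb EZ|\le\xi(\mathbb EZ+n_0) \tag{A.2}$$
fails with probability $O(\xi^{-2}L^{1-\beta})=O(L^{-4b-1})$. Thus (A.2) holds for all $4J$ counts with probability $1-O(1/L)$.

**Step 2: The residual maps have nearly the same counts.** In Lemma A.2 we may take $\Delta$ to be a constant multiple of $L^{1/2-\beta}$, so $\Delta\le g/4$. Enlarge $F_q$ by moving every finite endpoint outward by $\Delta$, and shrink it by moving every finite endpoint inward by $\Delta$. Let $G_q$ be the difference of these two boxes. A perturbation of sup-norm at most $\Delta$ can change membership in $F_q$ only for points of $G_q$.

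The set $G_q$ is covered by at most $2b$ slabs of the enlarged box, each of width $2\Delta$ in one coordinate. Halve the other bounded sides of a slab, cutting it into at most $2^b$ pieces. Each piece has $\lfloor g/(2\Delta)\rfloor$ translates inside $F_q$ that are disjoint up to null sets, by vectors of sup-norm at most $2g$. Apply Lemma A.1 to each translate and average. For every $u$, this gives
$$\mathbb P\{y(\cdot+u)\in G_q\}=O\big((\Delta/g)\,\mathbb P\{y(\cdot+u)\in F_q\}+T^{-4}\big).$$

By Markov's inequality, the number of $u$ with $y(\cdot+u)\in G_q$ is at most $\xi(n_q+n_0)$ for all cells, except with probability $O(J\Delta/(g\xi))=O(1/L)$. Moreover, only $O(\rho^d)\le\xi n_0$ windows come within $2\rho$ of a given $t$. Combining these facts with (A.2) and Lemma A.2, we obtain
$$|N_q(W_t)-n_q|\le3\xi(n_q+n_0)\quad\text{for all }q,t. \tag{A.3}$$

**Step 3: All sites make the same choice.** Except with probability at most $8J\xi/g=O(1/L)$, every number $\log(n_q+n_0)$ is more than $4\xi$ from the random lattice $g(\mathbb Z+U)$. Then (A.3) gives $\langle N_q(W_t)\rangle=\langle n_q\rangle$ for all $q$ and $t$. Consequently all sites compute the same $\nu_q$ and select the same set $\hat{\mathcal Q}$.

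From now on we work on the intersection of the preceding events, including (2.2) in Case U. The rest of the argument is deterministic.

The definition of the rounding, together with (A.2) and $e^{-g}\le1-\xi$, gives
$$(1-2g)n_q-n_0\le\nu_q\le\min\{n_q,N_q(y)\}. \tag{A.4}$$
We also have
$$\lambda_q\le\hat\lambda_q\le(1+O(L^{-2}))\lambda_q+O(T^{-3}). \tag{A.5}$$
In Case K this holds because $\hat\lambda_q=\lambda_q$. In Case U it follows from Lemmas 2.3 and A.1, since (2.2) bounds the entries of $\hat\Sigma_t-\Sigma_{B_t}$ by $O(\eta)$, and $\eta L=O(L^{-2})$.

There are $\sum_{q\in\hat{\mathcal Q}}N_q(y)$ candidates, all at one level. If there are any, (A.4) shows that their number is at least the common value of $k_t$. Hence all of them are reported. By Lemma 2.1, (A.2) and (A.5),
$$V\le\sum_{q\in\hat{\mathcal Q}}N_q(\epsilon)\le(1+g)\sum_{q\in\hat{\mathcal Q}}\hat\lambda_q+H .$$
Writing $\mathrm{OPT}$ for the optimal value in (3.1), we conclude that
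$$S\ge\mathrm{OPT}-H. \tag{A.6}$$

**Step 4: Approximating a monotone rule.** Take any pair $(\delta,z)$ allowed in the definition of $S^*$. Write $R'=R(\delta,z)$ and $S'=S(\delta,z)$. If $R'\le L^2H$, then $S'$ is absorbed by the additive term in the theorem. We may therefore assume that $R'>L^2H$. Since $\|y\|_\infty\le L$, we have $z<L$.

Round $z$ down to $z'\in g\mathbb Z$. Let $\mathcal Q$ consist of the cells $(z',C,Q)$ for which $Q$ contains a point $x$ with $\min x>z$ and $\delta(C,x)=1$. Denote the sums of $n_q,n_q^1,\nu_q,\lambda_q,\hat\lambda_q$ over $\mathcal Q$ by $n,n^1,\nu,\lambda,\hat\lambda$.

Every cluster retained by $\delta$ at level $z$ has its values in one of these cubes, and its neighbours have values at most $z'+g$. It is therefore counted by some $N_q^+$ with $q\in\mathcal Q$. If it is true, it is also counted by $N_q^{1,+}$. From (A.1) and (A.2),
$$R'\le(1+O(L^{-2}))n+O(H),\qquad S'\le(1+O(L^{-2}))n^1+O(H). \tag{A.7}$$

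Next, fix a representative $C$ and suppose that $x\in F_q$ for a cell $q\in\mathcal Q$ of that shape. Raise the coordinates of $x$ on $C$ by $g$. They now dominate the point that placed $q$ in $\mathcal Q$. By monotonicity, $C$ is then a cluster at level $z$ retained by $\delta$. The boxes $F_q$ of this shape are disjoint, so we may apply Lemma A.1 to their union. Summing over shapes and translations gives
$$\lambda\le(1+O(L^{-2}))\lambda_\delta(z)+O(T^{-3}). \tag{A.8}$$

**Step 5: Comparing the objectives.** Because $H<R'/L^2$, equations (A.4) and (A.7) give $\nu\ge(1-O(L^{-2}))R'$. Equations (A.5) and (A.8) give
$$\hat\lambda\le\alpha\big(1-L^{-1}+O(L^{-2})\big)R' .$$
Hence $\hat\lambda\le\alpha_0\nu$ for large $T$, so $\mathcal Q$ is feasible in (3.1). In particular, $\lambda\le\alpha n$.

The difference $n_q-n_q^1$ is the expected number of false clusters in cell $q$. It is at most $\lambda_q$ by Lemma 2.1. At least $T-b|D_1|$ windows miss $D_1$, and each of them contributes $\lambda_q/T$. Summing over $\mathcal Q$ yields
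$$(1-b|D_1|/T)\,\lambda\le n-n^1\le\lambda .$$
It follows that $n\le n^1/(1-\alpha)$. Using (A.4) and (A.5) once more,
$$\begin{aligned}
\mathrm{OPT}\ \ge\ \nu-(1+g)\hat\lambda
&\ \ge\ n-\lambda-O(L^{-2}n+H)\\
&\ \ge\ \big(1-O(L^{-2}+|D_1|/T)\big)n^1-O(H).
\end{aligned}$$
Combine this with (A.6) and (A.7). If the coefficient of $n^1$ is negative, the asserted bound is trivial. Otherwise we obtain it with $S'$ in place of $S^*$, since $L^2H=O(\rho^dL^{16b+12})$. The exceptional events did not involve $(\delta,z)$, so we may maximize over this pair. □

### Proof of Theorem 3.2

Call a connected set of $\ell$ sites a *witness*. Each site belongs to $O(1)$ witnesses. Every site of a cluster with at least $\ell$ sites belongs to a witness inside that cluster. For a witness $A$, put $f_A(z)=\mathbb P(\min_A\epsilon>z)$.

**Step 1: High witnesses are isolated.** Let $z\ge1$. Integrating the density of $\epsilon_A$ over $(z,z+1]^\ell$, and using $\det\Sigma_A\le1$, gives
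$$f_A(z)\ge(2\pi)^{-\ell/2}\exp(-2\ell z^2/\kappa_0). \tag{A.9}$$
Since $\kappa_0\le1$, it follows that
$$\mathbb P\big(\|\epsilon_A\|_\infty>z\sqrt{5\ell/\kappa_0}\big)=O\big(e^{-z^2/2}f_A(z)\big).$$

Suppose that $\operatorname{dist}(s,A)>\tau$. Outside the event just bounded, the conditional mean of $\epsilon(s)$ given $\epsilon_A$ is at most $\sqrt5\,\theta(\tau)(\ell/\kappa_0)^{3/2}z\le z/2$. Its conditional variance is at most one. Therefore
$$\mathbb P\big(\min_A\epsilon>z,\ \epsilon(s)>z\big)=O\big(e^{-z^2/8}f_A(z)\big). \tag{A.10}$$

Let $z$ exceed a large constant. By (A.10), with probability at least $f_A(z)/2$, the noise exceeds $z$ throughout $A$ and at no site whose distance from $A$ lies in $(\tau,2\tau]$. The cluster containing $A$ then lies within $\tau$ of $A$. Its diameter is at most $(\ell+1)\tau$, so it is retained. A retained cluster contains $O(1)$ witnesses, and hence
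$$\sum_Af_A(z)=O(\lambda_\delta(z)). \tag{A.11}$$

The function $\lambda_\delta$ is continuous and tends to zero at infinity. There are at least $T$ witnesses, and $\bar k\le\sqrt T$. Thus (A.9) and (A.11) show that $z(\lambda)$ exists for $0<\lambda\le\bar\lambda$, and that $z_{\bar k}^2\ge8\gamma\log T$ for a constant $\gamma\in(0,1]$.

**Step 2: A good event.** Let $\Delta=O(\theta(\rho)\sqrt L)$ be as in Lemma A.2. We may assume that $2\Delta\sqrt L\le1$, since otherwise (3.2) is trivial. In addition to the conclusion of that lemma, we require two properties.

(i) No witness $A$ has $|\min_Ay-z_k|\le\Delta$ for any $k\le\bar k$.

(ii) If a witness $A$ has $\min_Ay>z_{\bar k}$, then every site $s$ within $3\rho$ of $A$ with $y(s)>z_{\bar k}$ is within $\tau$ of $A$.

By Lemma A.1, a given pair $(A,k)$ violates (i) with probability
$$O\big(\Delta\sqrt L\;\mathbb P(\min_Ay>z_k)+T^{-4}\big).$$
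Only $O(|D_1|)$ witnesses meet $D_1$, and (A.11) applies to the others. Thus (i) fails with probability $O\big(\bar k(\bar k+|D_1|)\theta(\rho)L+T^{-2}\big)$.

Suppose that $A$ and $s$ violate (ii). The set $A\cup\{s\}$ has diameter at most $4\rho$. By the separation assumption, it cannot lie entirely in $D_1$. If it meets $D_1$, then a null site within $4\rho$ of $D_1$ exceeds $z_{\bar k}$. This has probability $O(|D_1|\rho^dT^{-\gamma})$. Violations that miss $D_1$ have total probability $O(\bar k\rho^dT^{-\gamma})$, by (A.10) and (A.11). The good event therefore fails with probability bounded by (3.2).

**Step 3: The procedures agree on the good event.** Consider levels at least $z_{\bar k}$. By (ii), a cluster with at least $\ell$ sites lies within $\tau$ of each of its witnesses. In particular, it is retained.

Its leader remains a leader as the level is lowered to $z_{\bar k}$. Indeed, a site of the enlarged cluster that is at least as high as the leader lies in or next to one of the original witnesses. It therefore already belonged to the original cluster.

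It follows that $R(\delta,z(\lambda))$ is nondecreasing in $\lambda\le\bar\lambda$. If $\lambda$ qualifies in (1.1), then so does $\alpha\lceil\lambda/\alpha\rceil$. Hence $\Lambda=\alpha K$, where
$$K=\max\{1\le k\le\bar k:R(\delta,z_k)\ge k\}.$$
If this set is empty, put $K=0$; then (1.1) reports nothing.

By (i), the clusters of $y$ with at least $\ell$ sites are the same sets at levels $z_k-\Delta$ and $z_k+\Delta$. Suppose that $t$ leads one of them. The deleted ball about $t$ contains this cluster and, by (ii), meets no other. Outside the ball,
$$\{y>z_k+\Delta\}\subset\{W_t>z_k\}\subset\{y>z_k-\Delta\}.$$
Therefore
$$N_t(k)+1=R(\delta,z_k). \tag{A.12}$$

If $t$ is a candidate, it leads a retained cluster at every $z_k$ with $k_t\le k\le\bar k$. Equation (A.12) then forces $k_t=K$. Conversely, if $K\ge1$ and $t$ leads a retained cluster at $z_K$, then (A.12) holds for $K\le k\le\bar k$. So $k_t=K$, and $t$ is a candidate.

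The candidates are thus exactly the leaders of the clusters reported by (1.1). There are at least $K$ of them, their clusters are disjoint, and each has $k_t=K$. The residual procedure reports all of them. □
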